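# Detecting a Global Matrix Factor from a Fixed Number of Dates under Arbitrary Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multilevel main effects matrix factor model of Liu, Lam and Cen (2026), each group sees the global factor through its own unknown row and column transformations. We ask how many dates $T$ are needed to detect this factor when it is a large $k\times k$ matrix. We whiten each group on both sides and take the largest singular value $\hat\kappa$ of the rearranged cross-moment matrix. For Gaussian factors with cross-group correlation $\rho$, arbitrary loadings and any fixed $T\ge3$, we find the limit of $\hat\kappa$ as $k\to\infty$. It is $2/\sqrt{T+2}$ when $\rho\le\sqrt{T+2}/T$, and an explicit larger value otherwise. No other polynomial spectral statistic of the whitened data has a lower threshold, and no test of any kind saves more than two dates. The proof rests on an explicit solution of the matrix normal likelihood equations in the large-$k$ limit.

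## 1 Introduction

Matrix factor models reduce the dimension of a matrix time series while keeping its rows and columns apart (Wang, Liu and Chen, 2019). Zhang et al. (2023) add global and local factors for grouped data, and Lam and Cen (2024) add main effects. Liu, Lam and Cen (2026), hereafter LLC, combine the two in the multilevel main effects matrix factor model (MMEFM).

LLC observe that a global factor $G_t$ reaches group $m$ only as $L_mG_tS_m'$, with $L_m$ and $S_m$ unknown and invertible. They align two groups by a nearest-Kronecker approximation, and they test for a global factor by circular shifts. Both steps need a long panel. For a $k\times k$ factor the alignment inverts a sample moment matrix that is singular unless $T\ge k^2$, and the theory for the test has $T\to\infty$. Yet the two transformations contain only $2k^2$ unknowns, and every date supplies $k^2$ numbers. This suggests our question: *can a fixed number of dates reveal the global factor, whatever the loadings, and how many are needed?*

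We show that three dates can be enough. Let $\rho$ be the correlation between corresponding factor entries in two groups. A two-sided canonical correlation $\hat\kappa$, which modifies the leading singular value in LLC's alignment, leaves its null limit exactly when

$$T^2\rho^2>T+2 .$$

Thus $\lceil\rho^{-2}\rceil+2$ dates suffice. No test works with fewer than $\rho^{-2}$.

The transition is of the kind found by Baik, Ben Arous and Péché (2005). The closest result with unknown covariances is that of Bao et al. (2019) for vector canonical correlations, which here would require $T>2k^2$. Our whitening is the matrix normal maximum likelihood estimator (Dutilleul, 1999), also called operator scaling (Gurvits, 2004). For square matrices it exists uniquely from three samples (Drton, Kuriki and Hoff, 2021; Derksen and Makam, 2021). However, the spectral-norm guarantee of Franks et al. (2021) needs $T$ to grow like a power of $\log k$. We obtain such a guarantee for every fixed $T\ge3$. To our knowledge this guarantee, the limit of $\hat\kappa$ and its threshold are new.

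The main new step is to solve the limiting whitening equation explicitly. The whitened matrices turn out to converge to the coordinates of the free sphere of Banica and Goswami (2010), so a spectral law computed by Banica, Collins and Zinn-Justin (2009) applies. Other borrowed ideas are credited where they are used.

Section 2 fixes notation, and Section 3 gives the model and the statistic. Section 4 states the results, and Section 5 turns them into detection and screening rules. Proofs are in the appendices.

## 2 Notations

We write $[n]=\{1,\dots,n\}$ and $M_n=I_n-n^{-1}\mathbf 1\mathbf 1'$. For a matrix $X$, the spectral norm, Frobenius norm and $k$th singular value are $\|X\|$, $\|X\|_F$ and $\sigma_k(X)$. The *dilation* of $X$ is $\begin{pmatrix}0&X\\X'&0\end{pmatrix}$.

Limits are taken as $k\to\infty$, with $T$, the number of groups $M$ and the shares $\theta_m$ below fixed. "Whp" means with probability tending to one. Positive constants $c,C$ may depend on $T$ unless stated otherwise.

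## 3 Model and Estimation

For $m\in[M]$ and $t\in[T]$ we observe the $p_m\times q_m$ matrix

$$Y_t^{(m)}=c_t^{(m)}\mathbf 1\mathbf 1'+a_t^{(m)}\mathbf 1'+\mathbf 1b_t^{(m)\prime}+Q_mH_t^{(m)}J_m'+E_t^{(m)},$$

$$H_t^{(m)}=\sqrt{\theta_m}\,G_t+\sqrt{1-\theta_m}\,F_t^{(m)}.$$

The grand means and main effects are arbitrary. The global factor $G_t$ and the local factors $F_t^{(m)}$ are $k\times k$, with $k$ known. The number $\theta_m\in[0,1]$ is the global share of group $m$, and the group is *active* if $\theta_m>0$. The factor correlation between groups $m$ and $n$ is $\rho=\sqrt{\theta_m\theta_n}$.

This is an MMEFM in which the global and local factors share their loadings, so that one group alone shows no trace of $G_t$. Condition (IC3) of LLC instead keeps the loading spaces apart; see Remark 1.

### 3.1 Estimation

1. (Main effects) Put $\check Y_t^{(m)}=M_{p_m}Y_t^{(m)}M_{q_m}$.

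2. (Cores) Let $\hat U_m$ and $\hat V_m$ hold the first $k$ eigenvectors of $\sum_t\check Y_t^{(m)}\check Y_t^{(m)\prime}$ and $\sum_t\check Y_t^{(m)\prime}\check Y_t^{(m)}$. Put $Z_t^{(m)}=\hat U_m'\check Y_t^{(m)}\hat V_m$.

3. (Whitening) Find invertible $\hat L_m,\hat S_m$ such that $\tilde Z_t^{(m)}=\hat L_mZ_t^{(m)}\hat S_m'$ satisfies
$$\sum_t\tilde Z_t^{(m)}\tilde Z_t^{(m)\prime}=\sum_t\tilde Z_t^{(m)\prime}\tilde Z_t^{(m)}=I_k .$$
The usual algorithm enforces the two equations alternately.

4. (Statistic) For $m\ne n$, put
$$\hat K_{mn}=\sum_t\tilde Z_t^{(m)}\otimes\tilde Z_t^{(n)},\qquad \hat\kappa_{mn}=\|\hat K_{mn}\| .$$
If Step 3 has no solution, put $\hat\kappa_{mn}=0$.

Equivalently, $\hat\kappa_{mn}$ is the largest cosine between the tuples $(\Xi_Q\tilde Z_t^{(m)})_t$ and $(\tilde Z_t^{(n)}\Xi_J)_t$ over all matrices $\Xi_Q,\Xi_J$. It is also the leading singular value of LLC's rearrangement of the whitened cross-moment matrix.

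By Lemma 5(b), the whitened tuple is unique up to orthogonal matrices. Hence $\hat\kappa_{mn}$ is *invariant*: it does not change when either core is multiplied on the left and right by invertible matrices.

## 4 Assumptions and Theoretical Results

### 4.1 Assumptions

- **(F1)** All entries of all $G_t$ and $F_t^{(m)}$ are independent $N(0,1)$.
- **(L1)** $Q_m$ and $J_m$ are deterministic, have rank $k$, and have centred columns.
- **(E1)** $\max_t\|E_t^{(m)}\|=o_P\{\sigma_k(Q_m)\sigma_k(J_m)\sqrt k/\log k\}$.

The condition numbers of the loadings are unrestricted. For pervasive loadings, $\sigma_k(Q_m)\sigma_k(J_m)\asymp\sqrt{p_mq_m}$. In that case (E1) holds whenever the errors have bounded second moments, under any dependence.

### 4.2 Limits of the estimators

Theorems 1–3 assume (F1), (L1), (E1) and $T\ge3$.

**Theorem 1 (Accuracy of the whitening).** *Whp Step 3 has a solution, and the condition numbers of $\hat L_m\hat U_m'Q_m$ and $\hat S_m\hat V_m'J_m$ are at most $1+CT^{-1/2}$, where $C$ is an absolute constant.*

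For fixed $T$ the whitening error does not vanish. The next theorem accounts for it exactly. Put $\rho_T=\sqrt{T+2}/T$.

**Theorem 2 (Phase transition).** *For $m\ne n$ and $\rho=\sqrt{\theta_m\theta_n}$, the statistic $\hat\kappa_{mn}$ converges in probability to*

$$\kappa_T(\rho)=\begin{cases}\dfrac{2}{\sqrt{T+2}},&0\le\rho\le\rho_T,\\[3mm] \dfrac{T-\sqrt{(T-2)(T+2-4\rho^2)}}{2\rho},&\rho_T<\rho\le1.\end{cases}$$

*The function $\kappa_T$ is continuous, and it is strictly increasing on $[\rho_T,1]$.*

A different function of the whitened data does not lower the threshold.

**Theorem 3 (Other spectral statistics).** *Let $\mathbf z_t^{(m)}$ be the dilation of $\tilde Z_t^{(m)}$. The spectral norm of any fixed noncommutative polynomial in the matrices $\mathbf z_t^{(m)}\otimes I$ and $I\otimes\mathbf z_t^{(n)}$ converges in probability. Its limit is the same for all $\rho\in[0,\rho_T]$.*

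**Remark 1.** Suppose the errors vanish and each group has a further local component, with an independent standard Gaussian $k\times k$ factor and centred loadings $R_m,C_m$. Let $(Q_m,R_m)$ and $(J_m,C_m)$ have full column rank, as in LLC's (IC3). The $2k\times2k$ core is then equivalent to a block-diagonal tuple, which is whitened block by block. So $\hat\kappa_{mn}$ is the largest of four statistics, three of which have $\rho=0$, and Theorem 2 holds unchanged. In LLC's setting the active groups have $\theta_m=1$.

### 4.3 The number of dates

Consider testing $\rho=0$ against a given $\rho\in(0,1)$ from two groups without errors. Level and power are worst cases over the loadings. A sequence of tests is *consistent* if its level tends to zero and its power to one.

**Theorem 4 (Lower bounds).** *There is a constant $C(T,\rho)$, free of $k$, such that the following hold.*

*(a) If $T<\rho^{-2}$, every test of level $\alpha$ has power at most $C(T,\rho)\sqrt\alpha$.*

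*(b) If $2\le T<\rho^{-2}+\rho^2$, every invariant test of level $\alpha$ has power at most $C(T,\rho)\sqrt\alpha$.*

Since $\rho_T^2<1/(T-2)$, Theorems 2 and 4 give the following.

**Corollary 5.** *The least $T$ that admits a consistent test lies between $\lceil\rho^{-2}\rceil$ and $\lceil\rho^{-2}\rceil+2$, and $\hat\kappa$ achieves the upper value. For invariant tests two dates never suffice, while three suffice when $\rho^2>5/9$.*

**Remark 2.** We do not determine the threshold over all tests, or over all invariant tests, inside the window left by Theorems 2 and 4. Rectangular, non-Gaussian and serially dependent factors are not covered.

## 5 Practical Detection and Screening of Global Factors

Fix a small $\varepsilon>0$ and select group $m$ when

$$\max_{n\ne m}\hat\kappa_{mn}>2/\sqrt{T+2}+\varepsilon .$$

By Theorem 2, whp no inactive group is selected. Suppose every active group $m$ has a partner $n$ with $\theta_m\theta_n>\rho_T^2$. Then, for small enough $\varepsilon$, the selected set is whp the active set.

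Without errors, the null law of $\hat\kappa_{mn}$ depends only on $(k,T)$. An exact critical value can then be simulated from standard Gaussian matrices.

Above the threshold, inverting $\kappa_T$ gives a consistent estimator of the correlation:

$$\hat\rho=\frac{2}{T\hat\kappa-\sqrt{(T-2)\{(T+2)\hat\kappa^2-4\}}}.$$

The table evaluates the constants in the theorems.

| $T$ | 3 | 4 | 5 | 10 | 25 |
|---|---|---|---|---|---|
| Null limit of $\hat\kappa$ | 0.894 | 0.816 | 0.756 | 0.577 | 0.385 |
| $\hat\kappa$ is consistent for $\rho$ above | 0.745 | 0.612 | 0.529 | 0.346 | 0.208 |
| No invariant test is consistent for $\rho$ below | 0.618 | 0.518 | 0.457 | 0.318 | 0.200 |
| No test is consistent for $\rho$ below | 0.577 | 0.500 | 0.447 | 0.316 | 0.200 |

## Appendix A. Proof of Theorems

Fix two groups and call their factors $A_t$ and $B_t$. Let $\mathbf a_t,\mathbf b_t$ be the dilations of $A_t/\sqrt k$ and $B_t/\sqrt k$. From now on $m$ and $n$ denote degrees. We first define the objects used in the proofs. Their properties are established in Lemmas 1–5 of Appendix B.

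**Constants.** Put $\beta=(T+2)^{-1/2}$, and let $\lambda\ge1$ solve $\lambda+\lambda^{-1}=T$. For $0<z<1/(2\beta)$, let $\phi(z)\in(0,1)$ solve $\beta(\phi+\phi^{-1})=1/z$, and put $\phi(0)=0$. For $T\ge3$ we have $\phi(1)=\lambda^{-1/2}$. Put $\zeta=\max\{1,\lambda\phi(\rho)\}$. Direct calculation gives

$$\zeta>1\iff\rho>\rho_T,\qquad \kappa_T(\rho)=\beta(\zeta+\zeta^{-1}).$$

The last sentence of Theorem 2 follows.

**Words and planar maps.** Let $\mathcal F_n=(\mathbb R^T)^{\otimes n}$ be the space of functions on words of length $n$ over $[T]$. Let $\mathcal F$ be the Hilbert sum of these spaces, with norm $\|\cdot\|_2$. The components of $f\in\mathcal F$ are $f_n$, and the operator $z^N$ multiplies $f_n$ by $z^n$.

Define the contractions $(c_if)(uv)=\sum_tf(uttv)$, where $|u|=i-1$. Let $\mathcal H_n\subset\mathcal F_n$ be their common kernel, $\mathsf J_n$ the projection onto it, and $d_n$ its dimension. A linear map $\mathcal F_n\to\mathcal F_m$ is *planar* if it is a linear combination of compositions of the $c_i$ and their adjoints. A vector is planar if it is a planar map from $\mathcal F_0$.

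We use these standard Temperley–Lieb facts for $T\ge2$ (Wenzl, 1987; Banica, 1996):

- Planar maps are spanned by the non-crossing pairings of their slots, and are closed under tensor products.
- The projection $\mathsf J_n$ is planar.
- $d_{n+1}=Td_n-d_{n-1}$, with $d_{-1}=0$ and $d_0=1$. In particular $d_{n+1}/d_n\to\lambda$.

A non-crossing pairing other than the identity joins two adjacent input slots or two adjacent output slots. So for each planar $\Theta:\mathcal F_n\to\mathcal F_m$,

$$\mathsf J_m\Theta\mathsf J_n\ \text{ is zero if } m\ne n,\ \text{ and is a multiple of }\mathsf J_n\text{ if }m=n.\tag{A.1}$$

**The sphere algebra.** Let $\mathcal S$ be the algebra of noncommutative polynomials in $X_1,\dots,X_T$ modulo $\sum_tX_t^2=1$. Let $\mathcal S_n$ be its elements of degree at most $n$. Write $w(X)=X_{w_1}\cdots X_{w_n}$ and $K=\sum_tX_t\otimes X_t$.

We represent $\mathcal S$ on $\bigoplus_n\mathcal H_n$, the Fock space studied by Habbestad and Neshveyev (2024). Its vacuum is $\Omega=1\in\mathcal H_0$. For $\omega\in\mathcal H_n$ put

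$$\ell_t\omega=\alpha_n\mathsf J_{n+1}(e_t\otimes\omega),\qquad \alpha_n^2=\frac{d_n+d_{n+1}+(-1)^n}{(T+2)d_{n+1}},\qquad x_t=\ell_t+\ell_t^* .$$

Define

$$h(w)=\langle\Omega,w(x)\Omega\rangle,\qquad \omega^\circ=(\alpha_0\cdots\alpha_{n-1})^{-1}\sum_w\omega(w)\,w(X).$$

For $g\in\mathcal S$ put $\|g\|_2=\|g(x)\Omega\|$, and likewise on $\mathcal S\otimes\mathcal S$. Sums over $\omega$ run over an orthonormal basis of $\mathcal H_n$.

Let $\mu$ be the spectral measure of $\sum_tx_t\otimes x_t$ at $\Omega\otimes\Omega$, and let $\pi_n$ be its orthonormal polynomials. Put

$$\gamma_n(z)=\int\frac{\pi_n(y)}{1-zy}\,d\mu(y),\qquad r_n(z)=\frac{\gamma_n(z)}{\gamma_n(1)} .$$

**Free Wick polynomials.** Define $W_\emptyset=1$ and $W_{tw}=X_tW_w-1_{\{w_1=t\}}W_{w^-}$, where $w^-$ is $w$ without its first letter. Write $f[X]=\sum_wf(w)W_w(X)$. Let $s_1,\dots,s_T$ be free standard semicircular operators with trace $\tau$. We identify $f$ with the operator $f[s]$.

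The following facts are in Biane and Speicher (1998):

- The $W_w(s)$ are orthonormal.
- The product of $f\in\mathcal F_m$ and $f'\in\mathcal F_n$ is the sum of the $j$-fold nested contractions of $f\otimes f'$, for $0\le j\le\min(m,n)$. Each has norm at most $\|f\|_2\|f'\|_2$.
- Bożejko's inequality holds: $\|f[s]\|\le(m+1)\|f\|_2$ for $f\in\mathcal F_m$.

Hence $|f|_R=\sum_mR^m\|f_m\|_2$ satisfies $|ff'|_R\le C_R|f|_R|f'|_R$ for $R>1$. Let $\mathcal A$ be the algebra on which these norms are finite for all $1<R<(2\beta)^{-1/2}$. For $T\ge3$ this range is nonempty.

The central object is

$$p(w)=(-1)^{|w|/2}h(w)\quad(|w|\text{ even}),\qquad p(w)=0\quad(|w|\text{ odd}).$$

Lemma 2 shows that $p\in\mathcal A$ is positive, and that $\tilde s_t=(T-2)^{-1/2}p^{1/2}s_tp^{1/2}$ satisfies $\sum_t\tilde s_t^2=1$. For $g\in\mathcal S$ put $\xi_g=p^{1/2}g(\tilde s)p^{1/2}$. For a word of length $n$ this is

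$$\xi_w=(T-2)^{-n/2}(ps_{w_1})\cdots(ps_{w_n})\,p .\tag{A.2}$$

Let $p^{(D)}$ be $p$ truncated at degree $D$, and let $\xi_w^{(D)}$ be (A.2) with $p^{(D)}$ in place of $p$.

Finally, Voiculescu's (1991) theorem, in its real Gaussian form, says that for either diagonal block

$$k^{-1}\operatorname{tr}\{W_v(\mathbf a)W_w(\mathbf b)'\}_{ii}\to\rho^{|v|}1_{\{v=w\}}\quad\text{in probability.}\tag{A.3}$$

***Proof of Theorem 1.*** Drop the group index. The signal part of $(\check Y_1,\dots,\check Y_T)$ has rank $k$. Whp its $k$th singular value is at least

$$\sigma_k(Q)\,\sigma_k(J)\,\sigma_k(A_1,\dots,A_T)\ge c\sqrt k\,\sigma_k(Q)\sigma_k(J).$$

By (E1) and Wedin's theorem, $\sigma_k(\hat U'Q)\ge\sigma_k(Q)/2$ whp, and similarly for $J$. Therefore

$$Z_t=(\hat U'Q)(A_t+\Delta_t)(\hat V'J)',\qquad\|\Delta_t\|=o_P(\sqrt k/\log k).$$

Put $D_k=\lfloor(\log\log k)^2/3\rfloor$ and $P=p^{(D_k)}[\mathbf a]$. This matrix is symmetric and block diagonal. By Lemma 1(b), $|p-p^{(D)}|_R\le Ce^{-cD}$. By Lemma 2, the polynomial $\sum_t(p^{(D)}s_t)^2-(T-2)$ obeys the same bound. Apply Lemma 4(a) to each component of this polynomial for $D=D_k$, and to each component of $p^{(D_k)}$. Whp,

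$$\|P-p^{(D)}[\mathbf a]\|\le Ce^{-cD}\ \ (D\le D_k),\qquad \Big\|\sum_t(P\mathbf a_t)^2-(T-2)I\Big\|=o(1/\log k).\tag{A.4}$$

For a fixed polynomial $f$ of degree $n$, Lemma 4(a) applied to the components of $(ff^*)^j$ gives $\|f[\mathbf a]\|^{2j}\le C(2jn+1)^2\|f[s]\|^{2j}$ whp. Since $j$ is arbitrary, $\|f[\mathbf a]\|\le\|f[s]\|+o_P(1)$. This passage to high powers is a standard device; see Magee and de la Salle (2024). Take $f=p^{(D)}$ and $f=\|p\|-p^{(D)}$ with $D$ large. Then (A.4) shows that the spectrum of $P$ lies within $o_P(1)$ of $[\|p^{-1}\|^{-1},\|p\|]$.

Consider the tuple

$$\{k(T-2)\}^{-1/2}P_{11}^{1/2}(A_t+\Delta_t)P_{22}^{1/2}.$$

It satisfies both whitening equations up to $o_P(1/\log k)$, by (A.4). It is expanding, by Lemma 5(a). By Lemma 5(c), it can be whitened by matrices within $o_P(1)$ of orthogonal ones. The condition numbers in the theorem are therefore at most $(\|p\|\|p^{-1}\|)^{1/2}+o_P(1)$. This constant is finite for each $T\ge3$, and

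$$\|p-1\|\le\sum_{j\ge1}(2j+1)(2\beta)^j=O(T^{-1/2}).\qquad\square$$

We record two consequences. First, after conjugation by a block-diagonal orthogonal matrix, which affects none of our statistics, the dilation of $\tilde Z_t$ is

$$\tilde{\mathbf a}_t=(T-2)^{-1/2}P^{1/2}\mathbf a_tP^{1/2}+o_P(1).$$

Second, by (A.3), (A.4) and Lemma 2, every fixed word satisfies

$$\|P^{1/2}w(\tilde{\mathbf a})P^{1/2}-\xi_w^{(D)}[\mathbf a]\|\le C_we^{-cD}+o_P(1),\qquad k^{-1}\operatorname{tr}w(\tilde{\mathbf a})_{ii}\to h(w).\tag{A.5}$$

Let $\tilde{\mathbf b}_t$ and $\bar P$ be the corresponding matrices for the second group.

***Proof of Theorems 2 and 3.***

*Step 1: a norm inequality.* We claim that for every $\eta>0$ there is a constant $C_\eta$, free of $n$, such that each fixed $g\in\mathcal S_n\otimes\mathcal S_n$ satisfies

$$\|g(\tilde{\mathbf a},\tilde{\mathbf b})\|\le C_\eta(\zeta+\eta)^n\|g\|_2\quad\text{whp.}\tag{A.6}$$

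Put $\Gamma=(\xi\otimes\xi)(g)$. By Lemma 3, $\Gamma\in\mathcal C_{\le n}\otimes\mathcal C_{\le n}$ and $\|\Gamma\|_2\le C\|g\|_2$. Choose $R>1$ with $R^4<1/(2\beta)$, and put $b_n=\max_{j\le n}r_j(R^4)$. Define

$$(\mathrm{Cut}f)(v_1,u,v_2)=R^{|v_1|+|v_2|}f(v_1uv_2).$$

A word of length $m$ has $\binom{m+2}2$ cuts, so $\|\mathrm{Cut}f\|_2^2\le C_R\langle f,R^{4N}f\rangle$. In particular, both norms on the right of Lemma 4(b) are continuous under truncation of $p$. So (A.5), Lemma 4(b) and the bounds on $P^{-1}$ and $\bar P^{-1}$ give

$$\|g(\tilde{\mathbf a},\tilde{\mathbf b})\|\le C_R(\|\Gamma\|_R+\|\Gamma^\rho\|_R)\quad\text{whp.}$$

By Lemma 3, $\|\Gamma\|_R\le b_n\|\Gamma\|_2$.

For the second term, note that if $f$ is covariant, then $\mathrm{Cut}f$ is covariant as a function of $u$. Hence $\Gamma_*=(\mathrm{Cut}\otimes\mathrm{Cut})\Gamma$ may be viewed as an operator on $\mathcal F\otimes\mathcal C\otimes\mathcal F$. Its rank is at most $d_0+\dots+d_n$, and $\|\Gamma_*\|_F\le C_Rb_n\|\Gamma\|_2$.

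Let $\Lambda$ be the compression of $\rho^N$ to $\mathcal C$. By Lemma 3 it equals $r_j(\rho)$ on $\mathcal C_j$. By definition, $\|\Gamma^\rho\|_R$ is the Frobenius norm of the partial trace of $\Lambda\Gamma_*$ over the middle space. Split $\Lambda$ into its parts with $j\le n$ and $j>n$. For the first part use Cauchy–Schwarz. For the second use that a partial trace contracts the trace norm. This gives

$$\|\Gamma^\rho\|_R\le\Big[\Big\{\sum_{j\le n}d_jr_j(\rho)^2\Big\}^{1/2}+\Big(\sum_{j\le n}d_j\Big)^{1/2}\sup_{j>n}r_j(\rho)\Big]\|\Gamma_*\|_F .$$

By Lemma 1(d), $r_j(z)^{1/j}\to\sqrt\lambda\,\phi(z)$. So the bracket is at most $\zeta^ne^{o(n)}$. Also $b_n^{1/n}\to\sqrt\lambda\,\phi(R^4)$, which tends to one as $R\downarrow1$. This proves (A.6).

*Step 2: Theorem 3.* Let $\rho\le\rho_T$, so that $\zeta=1$. By (A.5), the empirical spectral law of $(gg^*)(\tilde{\mathbf a},\tilde{\mathbf b})$ converges to a law that does not depend on $\rho$. Let $\nu^2$ be the top of its support. Then $\|g(\tilde{\mathbf a},\tilde{\mathbf b})\|\ge\nu-o_P(1)$, and $\|(gg^*)^j\|_2\le\nu^{2j}$. Applying (A.6) to $(gg^*)^j$ gives

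$$\|g(\tilde{\mathbf a},\tilde{\mathbf b})\|\le C_\eta^{1/(2j)}(1+\eta)^n\nu\quad\text{whp.}$$

Let $j\to\infty$ and then $\eta\to0$.

*Step 3: upper bound on $\hat\kappa$.* The number $\hat\kappa$ is an eigenvalue of $\sum_t\tilde{\mathbf a}_t\otimes\tilde{\mathbf b}_t$, and $\|\pi_n(K)\|_2=1$. So (A.6) gives $|\pi_n(\hat\kappa)|\le C_\eta(\zeta+\eta)^n$ whp.

Let $y>\beta(\zeta+\zeta^{-1})$. The zeros of $\pi_n$ lie in $[-2\beta,2\beta]$, so $\pi_n$ increases on $[y,\infty)$. By Lemma 1(d), $\pi_n(y)^{1/n}\to1/\phi(1/y)>\zeta$. Choosing $\eta$ small and $n$ large shows that $\hat\kappa<y$ whp.

*Step 4: lower bound on $\hat\kappa$.* By (A.5) and Lemma 1(b), $k^{-2}\operatorname{tr}(\hat K\hat K')^j\to\int y^{2j}d\mu$. Hence $\hat\kappa\ge2\beta-o_P(1)$, which settles the case $\zeta=1$.

Now let $\zeta>1$ and let $n$ be even. By Lemma 1(c),

$$\Psi=\sum_\omega\omega^\circ(\tilde{\mathbf a})_{11}\otimes\omega^\circ(\tilde{\mathbf b})_{11}=\sqrt{d_n}\,\pi_n\{(\hat K\hat K')^{1/2}\}.$$

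Evaluate the quadratic form of $\Psi$ at the row-wise vectorization of $k^{-1/2}P_{11}^{1/2}\bar P_{11}^{1/2}$, a vector of bounded norm. The value is

$$k^{-1}\sum_\omega\operatorname{tr}\Big[\{P^{1/2}\omega^\circ(\tilde{\mathbf a})P^{1/2}\}_{11}\{\bar P^{1/2}\omega^\circ(\tilde{\mathbf b})\bar P^{1/2}\}_{11}'\Big].$$

By (A.5) and (A.3) it converges to $\sum_\omega\langle\xi_{\omega^\circ},\rho^N\xi_{\omega^\circ}\rangle$. By Lemma 3 this is at least $c\,d_nr_n(\rho)$. Therefore

$$\sup_{|y|\le\hat\kappa}|\pi_n(y)|\ge c\sqrt{d_n}\,r_n(\rho)-o_P(1),$$

and $\{\sqrt{d_n}\,r_n(\rho)\}^{1/n}\to\zeta$. Take $2\beta<y_0<\beta(\zeta+\zeta^{-1})$. By Lemma 1(d), $\sup_{|y|\le y_0}|\pi_n(y)|$ grows at an exponential rate smaller than $\zeta$. So $\hat\kappa>y_0$ whp. $\square$

***Proof of Theorem 4.*** We bound a second moment by counting invariants. For this idea see Kunisky, Moore and Wein (2024), and Wang and Hu (2026, Appendix L.3) for vectors with a hidden rotation.

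For (a), restrict to orthonormal loadings with fixed column spaces. Averaging a test over their rotations does not worsen its level or power. So in both parts the test lies in $\mathcal I\otimes\mathcal I$, where $\mathcal I$ is the space of square-integrable functions of $A=(A_t)$ that are invariant under a two-sided action. The group is orthogonal in (a) and general linear in (b).

Let $\Pi$ be the projection onto $\mathcal I$. Let $\mathsf M_\rho$ multiply the $d$th Hermite component by $\rho^d$. By Mehler's formula, the likelihood ratio is the kernel of $\mathsf M_\rho$. By Cauchy–Schwarz, the power is at most $\sqrt\alpha\,\|\Pi\mathsf M_\rho\Pi\|_F$.

Let $\mathcal I_d\subset\mathcal I$ be the subspace orthogonal to all polynomials of degree below $d$, and put $m_d=\dim(\mathcal I_d/\mathcal I_{d+1})$. An orthonormal basis adapted to this filtration gives

$$\|\Pi\mathsf M_\rho\Pi\|_F^2\le\sum_dm_d\rho^{2d}.$$

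An element $f\in\mathcal I_d$ lies in $\mathcal I_{d+1}$ once it is orthogonal to all orthogonally invariant homogeneous polynomials of degree $d$. By Weyl's first fundamental theorem, applied to row and column indices, these are spanned by products of the traces $\operatorname{tr}(A_{w_1}A_{w_2}'\cdots A_{w_{2j}}')$. Hence

$$\sum_dm_d\rho^{2d}\le\prod_{j\ge1}(1-\rho^{4j})^{-T^{2j}}.$$

The product is finite when $T\rho^2<1$. This proves (a).

For (b), take $f\in\mathcal I_d$ and a polynomial $g_0$ of degree $d-2$. In $\mathbb E(fg_0)$ substitute $A_t\mapsto e^{\epsilon H}A_t$, use the invariance of $f$, and differentiate at $\epsilon=0$. The derivatives of $g_0$ and of the Jacobian have degree at most $d-2$, so they contribute nothing. The derivative of the Gaussian density leaves

$$\mathbb E\Big\{f\,g_0\operatorname{tr}\Big(H\sum_tA_tA_t'\Big)\Big\}=0\quad\text{for every }H.$$

The same holds for $\sum_tA_t'A_t$. Since $\mathcal H_{2j}^\perp$ is spanned by the ranges of the $c_i^*$, only traces with coefficient vectors in $\mathcal H_{2j}$ need be counted. So $T^{2j}$ may be replaced by $d_{2j}$. The product is then finite when $\lambda\rho^2<1$, that is, when $T<\rho^{-2}+\rho^2$. $\square$

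## Appendix B. Auxiliary Results and Proofs

Throughout this appendix $T\ge3$.

**Lemma 1 (The sphere algebra).**

*(a) $\sum_tx_t^2=1$ and $\omega^\circ(x)\Omega=\omega$. The map $g\mapsto g(x)\Omega$ is a bijection from $\mathcal S_n$ to $\mathcal H_0\oplus\dots\oplus\mathcal H_n$.*

*(b) $h_m$ is the only planar vector whose inner product with every non-crossing pairing is one. It is invariant under rotation and reversal of words. Also $\|h_m\|_2^2=\int y^md\mu$, and $\mu$ has support $[-2\beta,2\beta]$.*

*(c) $\sum_\omega\omega^\circ\otimes\omega^\circ=\sqrt{d_n}\,\pi_n(K)$ in $\mathcal S\otimes\mathcal S$.*

*(d) For $0\le z<1/(2\beta)$, $\gamma_n(z)^{1/n}\to\phi(z)$. For $y>2\beta$, both $\pi_n(y)^{1/n}$ and $\sup_{[-y,y]}|\pi_n|^{1/n}$ tend to $1/\phi(1/y)$.*

***Proof of Lemma 1.*** (a) For $\omega\in\mathcal H_n$ we have $\ell_t^*\omega=\alpha_{n-1}\omega(t\,\cdot)$, with $\alpha_{-1}=0$. So $\sum_t(\ell_t^*)^2=0$, and $\sum_t\ell_t\ell_t^*=\alpha_{n-1}^2$ on $\mathcal H_n$. By (A.1), $\sum_t\ell_t^*\ell_t$ is a scalar on $\mathcal H_n$. Its trace shows that the scalar is $\alpha_n^2d_{n+1}/d_n$. The recursion for $d_n$ makes the two scalars add to one.

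By induction on the length, each component of $w\mapsto w(x)\Omega$ is a planar map. So (A.1) gives $\omega^\circ(x)\Omega=\omega$. The $\omega^\circ$ span $\mathcal S$, because a polynomial in the range of some $c_i^*$ drops in degree modulo the relation. The bijection follows.

(b) The vector $h_m$ is planar and $c_ih_{m+2}=h_m$, which gives the inner products. They determine a vector in the span of the pairings. The set of pairings is invariant under rotation and reversal, so $h_m$ is too. The moment identity is the definition of $\mu$.

It follows that $\int y^md\mu$ is the sum of the entries of the inverse Gram matrix of the pairings. By the Weingarten formula (Banica and Collins, 2007), $\mu$ is the law of a coordinate of the free orthogonal quantum group $O_T^+$. Banica, Collins and Zinn-Justin (2009) prove that this law has support $[-2/\sqrt{T+2},\,2/\sqrt{T+2}]$.

(c) Put $\Omega_n=d_n^{-1/2}\sum_\omega\omega\otimes\omega$. The identities in (a) give

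$$\Big(\sum_tx_t\otimes x_t\Big)\Omega_n=\beta_n\Omega_{n+1}+\beta_{n-1}\Omega_{n-1},\qquad\beta_n=\alpha_n^2\sqrt{d_{n+1}/d_n}\to\beta .$$

Hence $\pi_n(K)\Omega_0=\Omega_n$, and (c) follows from the injectivity in (a).

(d) The case $z=0$ is trivial. Otherwise $\pi_n(y)$ and $\gamma_n(1/y)$ are positive solutions of

$$\beta_nu_{n+1}+\beta_{n-1}u_{n-1}=yu_n,\qquad n\ge1 .$$

By Poincaré's theorem on recurrences, each ratio $u_{n+1}/u_n$ tends to $\phi(1/y)$ or to its reciprocal. The sequence $\gamma_n(1/y)$ is square summable. The sequence $\pi_n(y)$ is not, since $y$ is not an atom of $\mu$. This identifies both limits.

For the supremum, the transfer matrices of the recurrence converge uniformly on $[-y,y]$. The $L$th power of their limit has norm at most $C_yL\,\phi(1/y)^{-L}$. Group the matrices into blocks of length $L$, and let $L$ grow. $\square$

Call $f\in\mathcal F$ *covariant* if

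$$\sum_tf(uttv)=-f(uv)\quad\text{for all words }u,v .$$

Let $\mathcal C$ be the closed subspace of covariant vectors.

**Lemma 2 (Solution of the limiting whitening equation).** *The element $p$ lies in $\mathcal A$, is positive and invertible, and satisfies*

$$\sum_t(ps_t)^2=T-2 .$$

*Moreover $\sum_t\tilde s_t^2=1$, $\tau\{w(\tilde s)\}=h(w)$, and every $\xi_g$ is covariant.*

***Proof of Lemma 2.*** By Lemma 1(b), $p$ is self-adjoint and covariant, and $\|p_m\|_2\le(2\beta)^{m/2}$. So $p\in\mathcal A$.

*A derivation.* Define $\delta$ on polynomials by

$$\delta s_t=1\otimes s_t,\qquad\delta(ff')=(\delta f)(1\otimes f')+(f\otimes1)\,\delta f' .$$

The recursion for $W_w$ gives, by induction, $\delta W_w=\sum_{w=utv}W_u\otimes s_tW_v$. So the coefficient of $W_u\otimes W_v$ in $\delta f$ is

$$f(uv)1_{\{v\ne\emptyset\}}+\sum_tf(uttv).\tag{B.1}$$

The norm of $\delta$ on $\mathcal F_m$ is $O(m)$, so $\delta$ and its product rule extend to $\mathcal A$. By (B.1), $f$ is covariant exactly when $\delta f=-f\otimes1$. Therefore

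$$\delta(ps_t)=-p\otimes s_t+p\otimes s_t=0 .$$

With (A.2), this shows that every $\xi_g$ is covariant.

*The equation.* Put $f=\sum_t(ps_t)^2$. Its components are planar vectors, and $\delta(f-f_0)=0$. By (B.1), a lowest nonzero component of $f-f_0$ would lie in some $\mathcal H_m$ with $m\ge1$. This contradicts (A.1). So $f$ equals the constant $\sum_t\langle s_tp,ps_t\rangle$.

To compute the constant, write $s_tp=e_t\otimes p+p(t\,\cdot)$ and $ps_t=p\otimes e_t+p(\cdot\,t)$. Rotation invariance and covariance give

$$\sum_t\langle e_t\otimes p,\,p\otimes e_t\rangle=T+\|p\|_2^2-1,\qquad\sum_t\langle p(t\,\cdot),\,p(\cdot\,t)\rangle=\|p\|_2^2-1 .$$

Each of the two cross terms is $\sum_{t,u}p(u)p(tut)=-\|p\|_2^2$. The total is $T-2$. Since $T>2$, the self-adjoint element $p$ has a right inverse and is invertible.

*Positivity.* Put $K_0=\sum_ts_t\otimes x_t$ and $U_m=\sum_{|w|=m}W_w(s)\otimes w(x)$. Since $\sum_tx_t^2=1$, we have $K_0U_m=U_{m+1}+U_{m-1}$. Hence $\sum_mz^mU_m=(1-zK_0+z^2)^{-1}$ for small $z$. Replace $z$ by $\mathrm iz$, take the even part, and apply the vacuum state to the second tensor factor:

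$$\sum_jz^{2j}p_{2j}[s]=\big(\mathrm{id}\otimes\langle\Omega,\cdot\,\Omega\rangle\big)\,\frac{1-z^2}{(1-z^2)^2+z^2K_0^2}.$$

Both sides are real-analytic on $(-1,1)$, so they agree there. The right side is positive. Letting $z\uparrow1$ gives $p\ge0$.

The relation for $\tilde s$ follows. By traciality, the moment tensor of $\tilde s$ is that of $(T-2)^{-1/2}ps$, so it is planar. It has inner product one with every non-crossing pairing. By Lemma 1(b) it equals $h$. $\square$

**Lemma 3 (Covariant vectors).** *There is an orthogonal decomposition $\mathcal C=\bigoplus_n\mathcal C_n$ with $\dim\mathcal C_n=d_n$. For $f\in\mathcal C_n$, $f'\in\mathcal C_m$ and $0\le z<1/(2\beta)$,*

$$\langle f,z^Nf'\rangle=r_n(z)\langle f,f'\rangle .$$

*Moreover $\xi_{\omega^\circ}\in\mathcal C_n$ for $\omega\in\mathcal H_n$, and $c\|g\|_2\le\|\xi_g\|_2\le C\|g\|_2$.*

We write $\mathcal C_{\le n}=\mathcal C_0\oplus\dots\oplus\mathcal C_n$.

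***Proof of Lemma 3.*** For $\omega\in\mathcal H_n$ put

$$\psi_\omega(w)=(-1)^{\lfloor|w|/2\rfloor}\langle\omega,w(x)\Omega\rangle,$$

and let $\mathcal C_n$ consist of these vectors. They are covariant, and each component is a planar function of $\omega$. By (A.1), orthogonal $\omega$'s give vectors that are orthogonal in every degree. Unit vectors of $\mathcal H_n$ give equal norms in every degree. Averaging over a basis, a unit $\omega$ has

$$\langle\psi_\omega,z^N\psi_\omega\rangle=d_n^{-1/2}\sum_mz^m\langle\Omega_n,K^m\Omega_0\rangle=d_n^{-1/2}\gamma_n(z).$$

This proves the stated identity.

If $f$ is covariant, then $w\mapsto(-1)^{\lfloor|w|/2\rfloor}f(w)$ defines a linear functional on $\mathcal S$. By Lemma 1(a), $f=\sum_n\psi_{\omega_n}$ for some $\omega_n\in\mathcal H_n$, with finitely many terms in each degree. By orthogonality, the $\mathcal C_n$ span $\mathcal C$.

By (A.2) and the product formula, each component of $\xi_{\omega^\circ}$ is a planar function of $\omega$. So (A.1) makes it orthogonal to $\mathcal C_m$ for $m\ne n$. The norm bounds hold because $\tilde s$ has moments $h$, and $p$ and $p^{-1}$ are bounded. $\square$

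For $\Gamma\in\mathcal F\otimes\mathcal F$, put

$$\Gamma[\mathbf a,\mathbf b]=\sum_{v,w}\Gamma(v,w)W_v(\mathbf a)\otimes W_w(\mathbf b),$$

$$\Gamma^\rho(v_1,v_2,w_1,w_2)=\sum_u\rho^{|u|}\,\Gamma(v_1uv_2,\,w_1uw_2).$$

Let $\|\cdot\|_R$ be the $\ell^2$ norm after each entry is multiplied by $R$ to the total length of its arguments.

**Lemma 4 (Norms of Wick polynomials).**

*(a) For large $k$, $n\le(\log\log k)^2$ and deterministic $f\in\mathcal F_n$, we have $\|f[\mathbf a]\|\le C(n+1)\|f\|_2$ with probability at least $1-k^{-1}$.*

*(b) For $R>1$ there is a constant $C_R$ such that each fixed, finitely supported $\Gamma$ satisfies $\|\Gamma[\mathbf a,\mathbf b]\|\le C_R(\|\Gamma\|_R+\|\Gamma^\rho\|_R)$ whp.*

***Proof of Lemma 4.*** Let $Y$ be a matrix of homogeneous polynomials of degree $n$ in the Gaussian entries. Its Wick ordering $:\!Y\!:$ is obtained by adding $\mathrm i$ times an independent copy to the entries and averaging over the copy. We use the product formula, the diagram formula and hypercontractivity (Janson, 1997, Chapters 3 and 5). We also use

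$$\mathbb E\|:\!Y\!:\|_F^2\le n!\,\mathrm{ss}(Y),$$

where $\mathrm{ss}(Y)$ is the sum of squared coefficients when $Y$ is written in ordered products of entries.

Put $L=\lceil\log k\rceil$. Call a matrix *negligible* if its spectral norm is at most $k^{-1/2+o(1)}$ in every moment norm of order $O(L)$. For our degrees, $n!$, $T^n$ and $L^n$ are $k^{o(1)}$. So $:\!Y\!:$ is negligible when $\mathrm{ss}(Y)\le1/k$.

A *chain* is a product of matrices $A_t/\sqrt k$ or $B_t/\sqrt k$, transposed alternately. The nonzero blocks of $w(\mathbf a)$ are chains, and we argue block by block.

*Step 1: the two Wick orderings agree.* Put $V_w=\,:\!w(\mathbf a)\!:$. The product formula gives

$$\mathbf a_tV_w=V_{tw}+1_{\{w_1=t\}}V_{w^-}+\text{contractions of }\mathbf a_t\text{ with later letters}.$$

A later contraction has blocks $k^{-1}:\!\operatorname{tr}(U)Y\!:$ or $k^{-1}:\!U'Y\!:$, where $U,Y$ are chains and $U$ is nonempty. Both have $\mathrm{ss}=1/k$. Comparing with the recursion for $W_w$, the difference $V_w-W_w(\mathbf a)$ is a sum of at most $C^n$ terms. Each is a negligible matrix times at most $n$ factors $\mathbf a_t$. Since $\Pr(\|\mathbf a_t\|>2+y)\le e^{-ky^2/2}$, the difference is negligible.

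For the word $1^n$ with a single repeated letter, $W_{1^n}$ is a Chebyshev polynomial, and

$$|W_{1^n}(y)|\le(n+1)\exp\{n\sqrt{(|y|-2)_+}\}.$$

So $\|V_{1^n}\|\le C(n+1)$ in moment norms of order $O(L)$.

*Step 2: comparison with one matrix.* This step follows Haagerup and Thorbjørnsen (1999) and Pisier (2014). Put $V=\sum_wf(w)V_w$ and expand $\mathbb E\operatorname{tr}(VV')^L$ by the diagram formula. Each pairing contributes a nonnegative sum over matrix indices, which is free of the letters. This is multiplied by a full contraction of $2L$ copies of $f$. No copy is contracted with itself, so Cauchy–Schwarz bounds the contraction by $\|f\|_2^{2L}$. Therefore

$$\mathbb E\operatorname{tr}(VV')^L\le\|f\|_2^{2L}\,\mathbb E\operatorname{tr}V_{1^n}^{2L}.$$

Step 1 and Markov's inequality give (a).

*Step 3: contractions between two chains.* Let $X,Y$ be chains of fixed lengths. By the product formula, $:\!X\!:\otimes:\!Y\!:$ equals $:\!X\otimes Y\!:$ plus one Wick-ordered term for each nonempty partial matching of factors of $X$ with factors of $Y$.

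A matching with $j$ pairs makes $2j$ identifications of indices. Suppose these close $l$ loops, and $n$ factors remain. The $2n$ remaining indices and the four outer indices fall into $n+2$ classes. Hence

$$\mathrm{ss}\le k^{2l-(n+2j)}\,k^{n+2}=k^{2(l+1-j)} .$$

Each loop uses at least two identifications. The left index of the first matched factor of $X$ lies in no loop, and neither does the right index of the last. So $l\le j-1$, and every term has $\mathrm{ss}\le1$. The term is negligible unless $l=j-1$. Equality forces the matched factors to form one segment in each chain, glued in the same or the opposite direction.

In the opposite direction, the term is at most $k^{-1}$ times the Wick ordering of $(X_1\otimes Y_1)\,\mathrm{Flip}\,(X_2\otimes Y_2)$. Here $X_1,X_2,Y_1,Y_2$ are the unmatched pieces, and Flip exchanges the tensor factors. The averaging description of Wick ordering shows that this is negligible.

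In the same direction, the term is the product of the $j$ correlations times

$$k^{-1}:\!\operatorname{vec}(X_1Y_1')\operatorname{vec}(X_2'Y_2)'\!: ,$$

with row-wise vectorization. Up to a rearrangement of entries this is $k^{-1}$ times a tensor product of two chains. So the bound $\mathrm{ss}\le1$ lets us replace it, with negligible error, by

$$k^{-1}\operatorname{vec}(:\!X_1Y_1'\!:)\operatorname{vec}(:\!X_2'Y_2\!:)' .\tag{B.2}$$

*Step 4: proof of (b).* First take $\mathbf b=\mathbf a$ and a single letter. There are at most $(m+n+1)^3$ terms (B.2), each of norm at most $C(m+n+1)^2$ by Step 1. So

$$\|:\!\mathbf a_1^m\otimes\mathbf a_1^n\!:\|\le C(m+n+1)^5$$

in the moment norm of order $2L$, for large $k$.

Now let $\Gamma_{mn}$ be the part of $\Gamma$ with word lengths $(m,n)$. Since $\rho\le1$, the comparison of Step 2 applies to the fully Wick-ordered part of $\Gamma_{mn}[\mathbf a,\mathbf b]$. Whp that part has norm at most $C(m+n+1)^5\|\Gamma_{mn}\|_2$. These bounds sum to at most $C_R\|\Gamma\|_R$.

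It remains to bound the terms (B.2). Fix the lengths of the four unmatched words $v_1,v_2,w_1,w_2$. Within a block, a parity condition on these lengths decides whether such terms occur. If they do, their coefficient array is $\Gamma^\rho$ with the summand $u=\emptyset$ removed.

The vectors $k^{-1/2}\operatorname{vec}(:\!X_1Y_1'\!:)$, indexed by $(v_1,w_1)$, are asymptotically orthonormal. To see this, write $\mathbf b_t=\rho\mathbf a_t+\sqrt{1-\rho^2}\,\mathbf a_{T+t}$ with $T$ further independent matrices, and apply Step 1 and (A.3) with $2T$ letters. The same holds for the right-hand vectors. So these terms have total norm at most $1+o_P(1)$ times the $\ell^2$ norm of their coefficients. Sum over the lengths by Cauchy–Schwarz. Restoring the summands $u=\emptyset$ costs at most $\sum_{m,n}(m+1)(n+1)\|\Gamma_{mn}\|_2\le C_R\|\Gamma\|_R$. $\square$

Call a tuple $(X_t)$ of $k\times k$ matrices *$c$-expanding*, for $0<c\le1$, if

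$$\sum_t\|\Pi_1X_t\Pi_2\|_F^2\ge c\min(k_1,k_2)$$

for all orthogonal projections $\Pi_1,\Pi_2$ whose ranks satisfy $k_1+k_2=k$. Part (c) below is a variant of a theorem of Kwok, Lau and Ramachandran (2021), and part (b) is the usual Kempf–Ness uniqueness.

**Lemma 5 (Stability of the whitening).**

*(a) Whp $(A_t/\sqrt k)$ is $c$-expanding. Expansion persists, with another constant, under perturbations of spectral norm $o(1)$. It also persists under two-sided multiplication by bounded matrices with bounded inverses.*

*(b) Two whitenings of one tuple differ by orthogonal matrices.*

*(c) A $c$-expanding tuple can be whitened. Suppose also that $\|\sum_tX_tX_t'-I\|$ and $\|\sum_tX_t'X_t-I\|$ are at most $\epsilon$, where $0<\epsilon\le c/12$. Then, after reciprocal rescaling, the whitening matrices have singular values $\exp\{O(\epsilon\log k)\}$, with a constant depending only on $c$.*

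***Proof of Lemma 5.*** (a) The projections of rank $k_1$, or of rank $k_2$, have an $\eta$-net in spectral norm of size $(C/\eta)^{k_1k_2}$ (Szarek, 1998). For a fixed pair, $\sum_t\|\Pi_1A_t\Pi_2\|_F^2$ is chi-squared with $n=Tk_1k_2$ degrees of freedom. It falls below $(13\eta)^2n$ with probability at most $(26\eta)^n$.

On the event $\max_t\|A_t\|\le3\sqrt k$, moving to the net changes the square root of this sum by at most $12\eta\sqrt n$. Indeed, each difference has rank at most $2\min(k_1,k_2)$ and norm at most $6\eta\sqrt k$. Since $T\ge3$, the union bound

$$\sum_{k_1=1}^{k-1}\{(C/\eta)^2(26\eta)^T\}^{k_1k_2}$$

tends to zero for a small fixed $\eta$. This proves expansion.

A perturbation $\Delta$ changes each Frobenius norm by at most $\|\Delta\|\sqrt{\min(k_1,k_2)}$. Multiplication by $L$ and $S'$ is handled by using the projections onto the ranges of $L'\Pi_1$ and $S'\Pi_2$.

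(b) and (c). Let $L$ and $S$ have singular values $e^{a_i/2}$ and $e^{-b_j/2}$, with $a_i$ and $b_j$ non-increasing. Let their right singular vectors be $u_i$ and $v_j$. Put

$$m_{ij}=\sum_t(u_i'X_tv_j)^2,\qquad\tilde m_{ij}=m_{ij}e^{a_i-b_j}.$$

For existence, minimize $\sum_t\|LX_tS'\|_F^2=\sum_{i,j}\tilde m_{ij}$ subject to $\sum_ia_i=\sum_jb_j=0$. By expansion the objective is at least $ce^{a_r-b_{r+1}}$ for every $r<k$. So on a sublevel set $b_1-a_k=\sum_{r<k}(a_r-b_{r+1})$ is bounded above. As $b_1\ge0\ge a_k$, the sublevel set is compact. At a minimizer both whitening equations hold up to a common scalar.

Now let $(L,S)$ be any whitening. For a level $z$, put $\mathsf I=\{i:a_i>z\}$, $\mathsf K=\{j:b_j>z\}$ and $n(z)=|\mathsf I|+|\mathsf K|$. The *cut* is $(\mathsf I\times\mathsf K^c)\cup(\mathsf I^c\times\mathsf K)$. We have $\tilde m_{ij}\ge m_{ij}$ on the first piece and $\tilde m_{ij}\le m_{ij}$ on the second. The row and column sums of $\tilde m$ are one, and those of $m$ are within $\epsilon$ of one. Subtracting the column sums over $\mathsf K$ from the row sums over $\mathsf I$ gives

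$$\sum_{\rm cut}m_{ij}\,|e^{a_i-b_j}-1|\le\epsilon\,n(z).\tag{B.3}$$

If $(X_t)$ is already white, then (B.3) holds with $\epsilon=0$. It forces $m_{ij}=0$ whenever $a_i\ne b_j$, which proves (b).

For (c), suppose $1\le n(z)\le k$. The cut has $m$-mass at least $cn(z)/3$. For example, if $|\mathsf I|\ge|\mathsf K|$, apply expansion to $r=\min(|\mathsf I|,\lfloor k/2\rfloor)$ rows of $\mathsf I$ and $k-r$ columns of $\mathsf K^c$.

Put $\eta=12\epsilon/c$. By (B.3), the cut entries with $|a_i-b_j|\ge\eta$ carry mass at most $2\epsilon n(z)/\eta=cn(z)/6$. Every other cut entry has an endpoint with value in $(z-\eta,z]$. Each row or column has mass at most two. Hence

$$n(z-\eta)\ge(1+c/12)\,n(z).$$

So more than half of the $2k$ numbers $a_i,b_j$ lie within $O(\epsilon\log k)$ of their maximum. By transposition, the same is true of their minimum. The two sets meet, so the whole range is $O(\epsilon\log k)$. $\square$
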